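\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Estimating the jump rate of a Piecewise Deterministic Markov Process from exact snapshots: the role of commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Piecewise Deterministic Markov Processes that increase along a flow and are reduced by a deterministic map at each jump. The TCP window size and the size of a marked bacterium are two examples, and they give the same statistical model when the jumps are observed. We show that they differ sharply when one observes $n$ exact values at a fixed spacing $\Delta$. What matters is whether the jump map commutes with the flow. For TCP, the minimax squared risk for an $s$-H\"older jump rate is of order $n^{-2s/(2s+1)}$ for every $\Delta$, as if the whole path had been seen. On an interval where jump and flow commute, provided that they do not commute everywhere, it is $n^{-2s/(2s+3)}$ up to a logarithm. If they commute everywhere, as for the bacterium, it is of order
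\[
n^{-2s/(2s+3)}+q^{-2s}(1-n/q')^{2s+1},
\]
where $q\le n<q'$ are consecutive continued fraction denominators of the ratio of $\Delta$ to the doubling time.
\end{abstract}

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP), in the sense of Davis \cite{Dav}, follows a flow which is interrupted by jumps at random times. We work with the class studied by Krell \cite{Kre}. The process lives on $(0,\infty)$ and increases along a flow $\phi$. At position $x$ it jumps with rate $\lambda(x)$, and it then lands at $f(x)<x$. The flow and the map $f$ are known, and $\lambda$ is to be estimated.

Two examples motivate this class. The TCP window size process \cite{DGR} grows linearly and is halved at each congestion. The size of a marked bacterium \cite{DHKR} grows exponentially and is halved at each division. In \cite{Kre} the data are the positions after the jumps. Their law depends only on $f$ and on the ratio of $\lambda$ to the growth speed, so the two examples are one statistical model written in two ways.

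We ask whether this is still so when the process is read at times $\Delta,2\Delta,\dots,n\Delta$. It is not, for an elementary reason. A TCP window which is halved early in a sampling interval ends higher than one which is halved late, so the next reading reveals when the jump took place. A bacterium reaches the same size whenever it divides, because halving commutes with exponential growth.

We determine the effect of commutation on the minimax squared $L^2$ risk over an interval $\D$, for jump rates of smoothness $s$. Let $d$ be the time that the flow needs to undo a jump, as a function of the position before the jump. There are three regimes.
\begin{itemize}
\item If $d$ is strictly monotone, the risk is of order $n^{-2s/(2s+1)}$ for every $\Delta$. Observing the whole path would not improve this order. For small fixed $\Delta$ the same holds whenever $\phi$ and $f$ are real analytic and do not commute.
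\item If $d$ is constant on a subinterval of $\D$ but not everywhere, the risk is $n^{-2s/(2s+3)}$ up to a logarithm, for every $\Delta$.
\item If $d$ is a constant $\ell$, the risk depends on the continued fraction of $\Delta/\ell$, and we find its order for every $n$. It tends to zero if and only if $\Delta/\ell$ is irrational. Its exponent deteriorates exactly when the irrationality exponent of $\Delta/\ell$ exceeds $2s+4$.
\end{itemize}

Earlier nonparametric work on one trajectory assumes that the jumps are seen. Krell \cite{Kre} comes within an arbitrarily slowly growing factor of $n^{-2s/(2s+1)}$ from $n$ jumps. Krell and Schmisser \cite{KS} allow random jumps, build an adaptive estimator and prove the lower bound. Other estimators are due to Fujii \cite{Fuj} and to Aza\"is and Muller-Gueudin \cite{AM}. Aza\"is and Denis \cite{AD} compare these methods. They point to observation on a time grid as a harder scheme, which they do not treat. We know of no earlier minimax result for snapshots of one trajectory in this class.

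Doumic et al.\ \cite{DHRR} estimate a division rate from independent sizes drawn from a steady profile. They obtain the order $n^{-2s/(2s+3)}$, which \cite{DHKR} contrasts with the order available from observed divisions. Our preliminary estimator follows their idea of inverting the stationary equation. We write that equation as a level-crossing identity, as in \cite{BL,Fuj}. The faster rate comes from a second step, which uses pairs of consecutive snapshots.

It has long been known that exponential growth with equal division confines the sizes to a moving lattice and produces periodic behaviour. Gabriel and Martin \cite{GM} review this history and prove exponential convergence to the periodic regime by applying Harris's theorem to subproblems. We borrow this approach. Continued fractions govern minimax rates in the boxcar deconvolution problem of Johnstone and Raimondo \cite{JR}, through small Fourier coefficients. Here they enter through a group of transformations of $\lambda$ that leave the law of the data unchanged.

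Section \ref{s2} describes the process. Section \ref{s3} contains the assumptions, the ergodicity result, the estimators, the main Theorems \ref{th1} and \ref{th2}, and examples. The proofs are in Section \ref{s4}.

\section{PDMP}\label{s2}

\begin{assumption}\label{a1}
The flow $\phi$ solves $\dot x=v(x)$, where $v:(0,\infty)\to(0,\infty)$ is $C^\infty$ and $\int_1^\infty dx/v(x)=\infty$. The map $f$ is an increasing $C^\infty$ diffeomorphism of $(0,\infty)$, and $f(x)<x$ for all $x$.
\end{assumption}

We use the coordinate $y=\int_1^xdu/v(u)$, which ranges over an interval $I=(y_-,\infty)$ with $-\infty\le y_-<0$, and we regard $\lambda$ as a function of $y$. On compact intervals this changes $L^2$ and H\"older norms by bounded factors only. The process $Y(t)$ now moves at unit speed and jumps from $y$ to
\[
F(y)=y-d(y),\qquad d(y)>0,
\]
where $F$ is an increasing diffeomorphism of $I$. We call $d$ the \emph{recovery time}. The map $f$ commutes with the flow if and only if $F(y+t)=F(y)+t$ for all $y$ and $t\ge 0$, that is, if and only if $d$ is constant. In that case $I=\R$.

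We write $P_t$ for the semigroup and $Gg=g'+\lambda\,(g\circ F-g)$ for the generator. The process starts from a fixed point $Z_0=y_0$. Let $T_i$ be the jump times, $N(t)$ the number of jumps up to time $t$, $U_i=Y(T_i-)$ and $Z_i=F(U_i)$. Then
\begin{equation}\label{path}
Y(t)=y_0+t-\sum_{i\le N(t)}d(U_i),\qquad T_i=U_i-y_0+\sum_{j<i}d(U_j).
\end{equation}
If $\Lambda$ is a primitive of $\lambda$, the density of $U_i$ given $U_1,\dots,U_{i-1}$ is
\begin{equation}\label{chain}
\lambda(u)\,e^{\Lambda(Z_{i-1})-\Lambda(u)}\,\one_{\{u>Z_{i-1}\}}.
\end{equation}

\section{Statistical estimation of the jump rate}\label{s3}

\subsection{The observation scheme}

Fix $\Delta>0$. The data are the exact values
\[
Y_k=Y(k\Delta),\qquad 0\le k\le n,
\]
with $n\ge2$. Any number of jumps may occur between two readings.

\subsection{Class of functions}

Fix $s>0$ and put $r=\lceil s\rceil$. The norm of $\Hs^s$ is the sum of the sup norms of the derivatives of orders $0,\dots,r-1$ and of the $(s-r+1)$-H\"older seminorm of the last one. The behaviour of $\lambda$ at the ends of $I$ is prescribed by a reference rate $\lambda_0$.

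\begin{assumption}\label{a2}
The function $\lambda_0:I\to(0,\infty)$ is $C^\infty$, and the following hold.
\begin{itemize}
\item As $y\to\infty$, we have $\lambda_0(y)\to\infty$, $\liminf d(y)>0$ and $\limsup F'(y)<\infty$.
\item As $y\to y_-$, we have $\lambda_0(y)e^{d(y)}\to0$.
\item If $d$ is constant, each derivative of $\log\lambda_0$ of order at least one is bounded.
\end{itemize}
\end{assumption}

For $M>0$ and a compact interval $\D\subset I$ of positive length, set
\[
\F=\{\lambda_0e^\theta:\|\theta\|_{\Hs^s(I)}\le M\},\qquad
R_n=\inf_{\widehat\lambda}\sup_{\lambda\in\F}\E_\lambda\|\widehat\lambda-\lambda\|^2_{L^2(\D)},
\]
where the infimum is over all estimators based on $Y_0,\dots,Y_n$.

Assumptions \ref{a1} and \ref{a2} are in force throughout. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend neither on $n$ nor on $\lambda\in\F$. The rates in $\F$ are uniformly bounded on each interval $(y_-,y]$, so jumps do not accumulate.

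\subsection{Geometric ergodicity of the sampled model}

Let $V(y)=e^y+e^{-y}$.

\begin{prop}\label{erg}
There are $\gamma<1$ and, for each $\lambda\in\F$, probability measures $(\pi_y)_{y\in I}$ such that, for all $y\in I$ and $t\ge0$,
\begin{equation}\label{mix}
P_tV(y)\lesssim V(y),\qquad \|P_t(y,\cdot)-\pi_{y+t}\|_{TV}\lesssim V(y)\gamma^t,\qquad \E N(t)\lesssim1+t.
\end{equation}
If $d$ is not constant, all the $\pi_y$ equal one invariant law $\pi$, which has a density $p$. If $d\equiv\ell$, then $\pi_y$ is carried by $y+\ell\Z$ and depends only on $y$ modulo $\ell$, and we set $p(y)=\pi_y(\{y\})$. In both cases $S=\sum_{j\ge0}p\circ F^{-j}$ satisfies
\begin{equation}\label{rice}
S'=-\lambda p,\qquad p=S-S\circ F^{-1}.
\end{equation}
On each compact subinterval of $I$, we have $p\gtrsim1$ and $\|S\|_{\Hs^{s+1}}+\|p\|_{\Hs^{s+1}}\lesssim1$. If $d$ is not constant, then for every $\beta\ge1$ we have $S(y)\lesssim e^{-\beta y}$ on each half-line $[y_1,\infty)\subset I$.
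\end{prop}

\subsection{Construction of the estimators}\label{constr}

All estimators of $\lambda$ are truncated to $[0,e^M\lambda_0]$, which can only reduce their error.

\paragraph{A preliminary estimator when $d$ is not constant.}
Let $K$ be smooth and supported in $[0,1]$, with $\int x^jK(x)dx=\one_{\{j=0\}}$ for $0\le j\le r$, and write $K_h=h^{-1}K(\cdot/h)$. With $n_0=\lfloor n/4\rfloor$ and $h=n^{-1/(2s+3)}$, put
\[
\widehat S(y)=\frac1{n_0}\sum_{k=n_0+1}^{2n_0}\ \sum_{j\ge0}(F^j)'(Y_k)\,K_h\big(F^j(Y_k)-y\big).
\]
Take compact intervals $J_0\supset\D$ and $J\supset J_0\cup F^{-1}(J_0)$ in $I$, and let $\|g\|_*=\|g\|_{L^2(J)}+h\|g'\|_{L^2(J)}$. Choose $\widetilde\lambda\in\F$ whose function $\widetilde S$, given by Proposition \ref{erg}, minimises $\|\widetilde S-\widehat S\|_*$ to within $1/n$. By separability this choice can be made measurably.

\paragraph{Reading the jumps.}
Suppose that $d$ is strictly monotone on $\D$, and let $\rho(u)$ be the distance from $u$ to the endpoints of $\D$. Some jumps can then be located exactly.

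\begin{lemma}\label{read}
There is $\Delta_*\in(0,\infty]$, depending only on $d$ and $\D$ and infinite if $d$ is monotone on $I$, such that the following holds for $\Delta<\Delta_*$. For $u$ in the interior of $\D$ there are intervals $B(u)\subset[u-\Delta,u]$, all lying in one compact subset of $I$, with $|B(u)|\gtrsim\rho(u)$ and such that
\begin{equation}\label{readable}
Y_{k-1}\in B(u)\quad\text{and}\quad Y_k=Y_{k-1}+\Delta-d(u)
\end{equation}
imply that there was exactly one jump in $((k-1)\Delta,k\Delta]$, and that it started from $u$.
\end{lemma}

Call the $k$th transition \emph{readable} if \eqref{readable} holds for some $u$, and denote this $u$ by $u_k^*$. By the lemma, in the stationary regime $u_k^*$ has sub-probability density $\lambda W_\lambda$, where
\begin{equation}\label{W}
W_\lambda(u)=\int_{B(u)}p(x)\,e^{\Lambda(x)-\Lambda(u)+\Lambda(F(u))-\Lambda(x+\Delta-d(u))}\,dx\asymp|B(u)|.
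\end{equation}
We take $J_0$ large enough to contain all the arguments of $p$ and $\Lambda$ in \eqref{W}. Let $h(y)=(n\rho(y))^{-1/(2s+1)}$ and define
\begin{equation}\label{est}
\widehat\lambda(y)=\frac1{n_0}\sum_{\substack{3n_0<k\le4n_0\\ k\text{ readable}}}\frac{K_{h(y)}\big(\pm(u_k^*-y)\big)}{W_{\widetilde\lambda}(u_k^*)},
\end{equation}
with the sign $+$ on the left half of $\D$ and $-$ on the right half. Where $h(y)>|\D|/4$ we set $\widehat\lambda(y)=0$.

\paragraph{The commuting case.}
Suppose that $d\equiv\ell$, and again let $h=n^{-1/(2s+3)}$. If $x\in y_0+k\Delta+\ell\Z$, we say that $x$ has index $k$ and attach to it the \emph{response} $\one_{\{Y_k\ge x\}}$. By Proposition \ref{erg} its mean is close to $\pi_x([x,\infty))=S(x)$. This is a regression problem with design
\[
\mathcal X=\{y_0+k\Delta+j\ell:\ 0\le k\le n,\ j\in\Z\}.
\]

The design may have large gaps, but each of its points has many neighbours. Indeed, by the pigeonhole principle, $n_h\gtrsim nh$ of the numbers $k\Delta$ with $0\le k\le n/2$ fall modulo $\ell$ in one arc of length $h$. Subtracting the smallest of their indices gives $n_h$ integers $k\in[0,n/2]$ with $\dist(k\Delta,\ell\Z)\le h$. Given any index, either adding or subtracting these integers keeps it in $[0,n]$. So every point of $\mathcal X$ lies within $h$ of $n_h$ design points with distinct indices.

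Let $J=[\min\D,\max\D+\ell]$. Let $z_0$ be the largest point of $\mathcal X$ not exceeding $\min J$, and let $z_{i+1}$ be the smallest point of $\mathcal X$ in $[z_i+3h,\infty)$. Denote the neighbours of $z_i$ found above by $x_{i,1},\dots,x_{i,n_h}$. For each $\nu\le n_h$, interpolate the responses at $x_{i,\nu},\dots,x_{i+r,\nu}$ by a polynomial of degree at most $r$. On $[z_i,z_{i+1})$ let $\overline S$ be the average of these $n_h$ polynomials. With $p_*=\inf_\F\inf_\D p>0$, put
\begin{equation}\label{est2}
\overline\lambda(y)=\frac{-\overline S\,'(y)}{\big(\overline S(y)-\overline S(y+\ell)\big)\vee p_*}.
\end{equation}

\subsection{Rate of convergence}

\begin{theorem}\label{th1}
Suppose that $f$ does not commute with the flow.
\begin{itemize}
\item[(a)] For every $\Delta>0$, we have $n^{-2s/(2s+1)}\lesssim R_n\lesssim n^{-2s/(2s+3)}$. The lower bound holds even if the whole path on $[0,n\Delta]$ is observed.
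\item[(b)] If $\D$ is a finite union of intervals on which $d$ is strictly monotone, there is $\Delta_*>0$, depending only on $d$ and $\D$, such that
\[
R_n\asymp n^{-2s/(2s+1)}\qquad\text{for every }\Delta<\Delta_*.
\]
If moreover $d$ is monotone on $I$, then $\Delta_*=\infty$.
\item[(c)] If $d$ is constant on a subinterval of $\D$ of positive length, then for every $\Delta>0$
\[
(n\log n)^{-2s/(2s+3)}\lesssim R_n\lesssim n^{-2s/(2s+3)}.
\]
\end{itemize}
\end{theorem}

If $v$ and $f$ are real analytic, so is $d$, and (b) applies unless $d$ is constant.

Now let $d\equiv\ell$ and $\alpha=\Delta/\ell$. The points $y_0+k\Delta$, $0\le k\le n$, cut the circle $\R/\ell\Z$ into arcs of lengths $g_1,g_2,\dots$, and we put
\[
\Gamma_n=\sum_ig_i^{2s+1}.
\]
Let $q\le n<q'$ be consecutive denominators of convergents of $\alpha$. If $\alpha$ is rational with denominator $q\le n$, take $q'=\infty$.

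\begin{theorem}\label{th2}
Suppose that $d\equiv\ell$ and $|\D|\ge\ell$. Then
\[
R_n\ \asymp\ n^{-2s/(2s+3)}+\Gamma_n\ \asymp\ n^{-2s/(2s+3)}+q^{-2s}\Big(1-\frac n{q'}\Big)^{2s+1},
\]
uniformly in $n$ and in $\Delta$ in any compact subset of $(0,\infty)$.
\end{theorem}

\begin{cor}\label{cor}
In the setting of Theorem \ref{th2}, $R_n\to0$ if and only if $\alpha$ is irrational. If $\alpha$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then
\[
\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{2s}{\max(2s+3,\mu-1)},\qquad
\limsup_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{2s}{2s+3}.
\]
Moreover $R_n\asymp n^{-2s/(2s+3)}$ if and only if $q'=O(q^{2s+3})$, which holds for almost every $\Delta$.
\end{cor}

The arithmetic term comes from an exact symmetry of the model.

\begin{prop}\label{alias}
Let $d\equiv\ell$ and $\lambda\in\F$. Let $b$ be $C^1$ and $\ell$-periodic, with $b'>-1$ and $b(y_0)=0$, and put
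\[
\lambda^b(y)=\lambda\big(y+b(y)\big)\big(1+b'(y)\big).
\]
The law of $(N(t))_{t\ge0}$ under $\lambda^b$ is that of $\big(N(t+b(y_0+t))\big)_{t\ge0}$ under $\lambda$. In particular, if $b$ vanishes on $\mathcal X$, then $(Y_0,\dots,Y_n)$ has the same law under $\lambda$ and $\lambda^b$.
\end{prop}

For rational $\alpha$, every jump rate therefore belongs to an infinite-dimensional family of rates that the entire sequence of snapshots cannot distinguish.

For monotone $d$ and $\D$ containing $[F(y),y]$ for some $y$, the two theorems cover all cases. We do not determine the logarithmic factor in Theorem \ref{th1}(c), nor the rate in (b) when $d$ is not monotone and $\Delta$ is large. Our estimators use the values of $s$ and $M$.

\subsection{Examples}

In the original coordinate, take $f(x)=x/2$ and let $\lambda_0$ be any positive power of $x$. Then $d=\int_{x/2}^xdu/v(u)$, and Assumption \ref{a2} holds in each of the following cases.

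For TCP, $v=1$ and $d=x/2$. The risk is of order $n^{-2s/(2s+1)}$ for every $\Delta$. The same is true for $v(x)=x^{1-\varepsilon}$ with any $\varepsilon\in(0,1]$.

For a window that grows exponentially while it is small, take $v(x)=x$ on $(0,1]$, with $v(x)/x$ strictly decreasing on $[1,\infty)$. Then $d=\log2$ on $(0,1]$ and $d$ increases strictly afterwards. For every $\Delta$, the exponent of the risk is $2s/(2s+3)$ on intervals below $1$ and $2s/(2s+1)$ on intervals above $1$.

For the marked bacterium, $v(x)=x$ and $\ell=\log 2$ is the doubling time. With exactly twenty frames per doubling time, no estimator is consistent. The effect is not limited to exact resonance. If $|\alpha-a/m|\le1/(2nm)$ for integers $a$ and $m\ge1$, the design misses $m$ disjoint arcs of length $\ell/(2m)$, so $R_n\gtrsim m^{-2s}$.

\section{Proof}\label{s4}

\subsection{Proof of Proposition \ref{erg}}

We use Harris's theorem in the following form \cite{HM}. Let $P$ be a Markov kernel and $V\ge1$, with $PV\le\eta V+C_0$ and $\eta<1$. Suppose that for some $H>2C_0/(1-\eta)$ the measures $P(y,\cdot)$ with $V(y)\le H$ dominate a common measure of mass $c_0>0$. Then $P$ has a unique invariant law $\pi$, and $\|P^k(y,\cdot)-\pi\|_{TV}\le CV(y)\gamma^k$, where $C$ and $\gamma<1$ depend only on $\eta,C_0,H,c_0$.

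\begin{proof}[Drift condition]
For $\beta\ge1$ let $V_\beta(y)=e^{\beta y}+e^{-y}$. Then
\[
GV_\beta(y)=\beta e^{\beta y}-e^{-y}+\lambda(y)\big\{e^{-y}(e^{d(y)}-1)-e^{\beta y}(1-e^{-\beta d(y)})\big\}.
\]
Near $y_-$ this is at most $C-e^{-y}/2$. For large $y$ the braces are at most $-ce^{\beta y}$, and $\lambda(y)\to\infty$ uniformly on $\F$. Hence $GV_\beta\le-V_\beta/2+C_\beta$ on $I$. Dynkin's formula, stopped at the jump times, and Fatou's lemma give
\begin{equation}\label{drift}
P_tV_\beta\le e^{-t/2}V_\beta+2C_\beta.
\end{equation}
By \eqref{path} it follows that $\E\sum_{i\le N(t)}d(U_i)\le t+C$. Since $d$ is bounded below on $[0,\infty)$ and $\lambda$ is bounded on $(y_-,0]$, we get $\E N(t)\lesssim1+t$.

For every $t_0\ge1$, the kernel $P_{t_0}$ satisfies the drift condition with $\eta=e^{-1/2}$ and $C_0=2C_1$. Fix a corresponding level $H$. The set $\mathcal C=\{V\le H\}$ is bounded.
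\end{proof}

\begin{proof}[Minorisation when $d$ is not constant]
Choose an interval $[u_-,u_+]$ on which $d'$ does not vanish, so short that $F(u_+)<u_-$. Let $\sigma$ be the hitting time of $u_-$. There is $t_1$ such that $\PP(\sigma\le t_1)\ge c$ from every starting point in $\mathcal C$. Indeed, below $u_-$ it suffices not to jump. On $[u_-,\infty)$ we have $d\ge\delta>0$, so a bounded number of jumps, each after a wait of at most $\delta/2$, brings the process into $[F(u_-),u_-]$.

Choose $m$ with $m|d(u_+)-d(u_-)|>t_1+1$, and let $t_0=1+t_1+u_+-u_-+m\max_{[u_-,u_+]}d$. Given $\sigma\le t_1$, consider the event that exactly $m$ jumps occur in $(\sigma,t_0]$, all from $[u_-,u_+]$. On this event their positions $u_1,\dots,u_m$ have a joint density bounded below on $(u_-,u_+)^m$. So $\sum d(u_i)$ has a density bounded below on a fixed interval of length $t_1+1$. Hence
\[
Y(t_0)=u_-+t_0-\sigma-\sum d(u_i)
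\]
has a density bounded below on an interval of length $1$ that does not depend on $\sigma$.

Harris's theorem applies to $P_{t_0}$. By uniqueness its invariant law $\pi$ is invariant for every $P_t$. As $P_t$ contracts total variation, \eqref{mix} follows.
\end{proof}

\begin{proof}[Minorisation when $d\equiv\ell$]
Take a multiple $t_0\ge1$ of $\ell$ such that $y+t_0\ge0$ on $\mathcal C$. The kernel $P_{t_0}$ preserves each lattice $y+\ell\Z$. From $y\in\mathcal C$, the probability of exactly $\lfloor(y+t_0)/\ell\rfloor$ jumps in $[0,t_0]$ is at least $c$, since the paths concerned stay in a fixed compact set. These paths end at the point of the lattice in $[0,\ell)$.

Harris's theorem thus applies on each lattice, with common constants, and defines $\pi_y$. Uniqueness gives $\pi_yP_t=\pi_{y+t}$, and \eqref{mix} follows.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{erg}]
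By \eqref{drift}, $\int V_\beta\,d\pi_y\le2C_\beta$.

Suppose that $d$ is not constant. Apply stationarity to a primitive of a continuous compactly supported function $g$. This gives $\int g\,d\pi=\int\lambda(u)\int_{F(u)}^ug(y)dy\,\pi(du)$. So $\pi$ has the density $p(y)=\int_y^{F^{-1}(y)}\lambda\,d\pi$, and $S(y)=\int_y^\infty\lambda p$. By Tonelli's theorem,
\[
\int\lambda(u)p(u)e^{\beta u}(1-e^{-\beta d(u)})\,du=\beta\int e^{\beta y}p(y)\,dy\le2\beta C_\beta.
\]
This proves that $S$ is finite, the tail bound, and \eqref{rice}.

Suppose that $d\equiv\ell$, so that $S(y)=\pi_y([y,\infty))\le1$. Start the process from $\pi_y$. Then $Y(t)-t$ moves down the lattice $y+\ell\Z$ by single steps. It leaves $[y,\infty)$ at time $t$ exactly when $Y$ jumps from $y+t$ at that time. Therefore $S(y)-S(y+t)=\int_y^{y+t}\lambda p$, which gives \eqref{rice}.

In both cases $S$ is uniformly bounded on compact sets. Iterating the equation $S'=-\lambda(S-S\circ F^{-1})$ gives the H\"older bounds.

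The moment bound provides a point of a fixed interval $[-A,A]$ at which $p\ge c$. By \eqref{rice} we have $p'\ge-\lambda p$, so $p\gtrsim1$ on compact subsets of $(A,\infty)$. The identity $p(y)=\int_y^{F^{-1}(y)}\lambda p$ extends such a bound from compact subsets of $(z,\infty)$ to compact subsets of $(F(z),\infty)$. Since $F^j(A)\to y_-$, the proof is complete.
\end{proof}

\subsection{Rate of convergence of the preliminary estimator}

Here $d$ is not constant. For all upper bounds we may assume that $n$ is large. By \eqref{mix}, the joint law of the blocks $(Y_{n_0},\dots,Y_{2n_0})$ and $(Y_{3n_0},\dots,Y_{4n_0})$ is within $C\gamma^{n_0\Delta}$, in total variation, of the law of two independent stationary blocks. Our estimators of $\lambda$ are bounded on $\D$, so we may compute their risks under the latter law. We do so here and in Subsection \ref{up1}.

Let $g$ be bounded. For $k\ge2$, conditioning on $(Y_0,Y_1)$ and using \eqref{mix} bounds the stationary covariance of $g(Y_0,Y_1)$ and $g(Y_{k-1},Y_k)$ by $C\gamma^{(k-2)\Delta}\|g\|_\infty\E_\pi[|g(Y_0,Y_1)|V(Y_1)]$. Hence
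\begin{equation}\label{var}
\mathrm{Var}_\pi\Big(\frac1{n_0}\sum_{k=1}^{n_0}g(Y_{k-1},Y_k)\Big)\lesssim\frac{\|g\|_\infty}{n}\,\E_\pi\big[|g(Y_0,Y_1)|V(Y_1)\big].
\end{equation}

\begin{lemma}\label{pilot}
We have $\E\|\widetilde\lambda-\lambda\|^2_{L^2(J_0)}\lesssim n^{-2s/(2s+3)}$. Moreover, let $\widetilde p$ be the invariant density for $\widetilde\lambda$. There is a primitive $\widetilde\Lambda$ of $\widetilde\lambda$ such that $\mathcal E=(|\widetilde p-p|+|\widetilde\Lambda-\Lambda|)\one_{J_0}$ satisfies
\[
\E\|\mathcal E\|_{L^2}^2\lesssim n^{-(2s+2)/(2s+3)}.
\]
\end{lemma}

\begin{proof}
Fix $y\in J$ and let $g_j(x)=(F^j)'(x)K_h(F^j(x)-y)$. A change of variables gives $\E\widehat S(y)=\int K_h(z-y)S(z)dz$. So $\widehat S(y)$ and $\widehat S'(y)$ have biases $O(h^{s+1})$ and $O(h^s)$.

On $[\min J,\infty)$ we have $F'\le L$ and $d\ge\delta$, for some $L,\delta>0$. Thus $\|g_j\|_\infty\lesssim L^j/h$. Since $p\le S$, the tail bound of Proposition \ref{erg} gives
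\[
\int|g_j|Vp=\int|K_h(z-y)|\,(Vp)(F^{-j}(z))\,dz\lesssim e^{-(\beta-1)\delta j}.
\]
Choose $\beta$ with $Le^{-(\beta-1)\delta}<1$. Then \eqref{var} and Minkowski's inequality give $\mathrm{Var}\,\widehat S(y)\lesssim(nh)^{-1}$. In the same way $\mathrm{Var}\,\widehat S'(y)\lesssim(nh^3)^{-1}$. As $\|\widetilde S-S\|_*\le2\|\widehat S-S\|_*+1/n$, we obtain
\[
\E\|\widetilde S-S\|_*^2\lesssim h^{2s+2}.
\]

Write $D=\widetilde S-S$. By \eqref{rice}, $\|\widetilde p-p\|_{L^2(J_0)}\lesssim\|D\|_{L^2(J)}$ and
\[
\widetilde\lambda-\lambda=-\frac{D'+\widetilde\lambda(\widetilde p-p)}p
=-\Big(\frac Dp\Big)'-\frac{Dp'}{p^2}-\frac{\widetilde\lambda(\widetilde p-p)}p.
\]
The first expression gives the first claim. The second shows that $\widetilde\lambda-\lambda$ has a primitive whose norm in $L^2(J_0)$ is at most $C\|D\|_{L^2(J)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}: upper bounds}\label{up1}

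Lemma \ref{pilot} gives the upper bounds in (a) and (c). For (b) we estimate $\lambda$ separately on each interval of monotonicity. So we assume that $d$ is strictly monotone on $\D=[c_1,c_2]$.

\begin{proof}[Proof of Lemma \ref{read}]
Let $x=Y_{k-1}$, and let $u_1,u_2,\dots$ be the positions before the jumps of the sampling interval. By \eqref{path} and \eqref{readable}, $\sum d(u_i)=d(u)$, so there is at least one jump. We have $u_1\in[x,x+\Delta]$, and $u_2\in[F(x),x+\Delta]$ if there is a second jump.

If $d$ is nondecreasing on $I$, take $B(u)=[u-\eta,u]$. Here $\eta\le\Delta$ is so small that $c_1-\eta\in I$ and $d(x)+d(F(x))>d(u)$ for all $u\in\D$ and $x\in B(u)$.

If $d$ is nonincreasing on $I$, then $I=\R$, because $0<d(y)<y-y_-$. Take $B(u)=[u-\Delta,u-\Delta+\eta]$, with $\eta\le\Delta$ so small that $2d(u+\eta)>d(u)$ on $\D$.

In both cases a second jump would give $d(u_1)+d(u_2)>d(u)$. So there is one jump and $d(u_1)=d(u)$. As $d$ is monotone on $I$ and strictly monotone near $u$, we get $u_1=u$.

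In the remaining case choose $\Delta_*\le|\D|/2$ such that the oscillation of $d$ on each subinterval of $\D$ of length $\Delta_*$ is less than $\min_{[F(c_1),c_2]}d$. Take $B(u)=[u-\Delta,u]\cap[c_1,c_2-\Delta]$, which has length $\min(\Delta,\rho(u))$. Both $u$ and $u_1$ lie in $[x,x+\Delta]\subset\D$. A second jump is again impossible, and $u_1=u$ because $d$ is injective on $\D$.
\end{proof}

\begin{proof}[The risk of the estimator \eqref{est}]
The set where $h(y)>|\D|/4$ has length $O(1/n)$ and contributes $O(1/n)$. Fix $y$ outside this set, so that $\rho(y)\gtrsim1/n$. The kernel points towards the middle of $\D$, so $\rho\ge\rho(y)/2$ on its support. Condition on the first block.

By \eqref{W}, the summand in \eqref{est} is bounded by $C/(h(y)\rho(y))$, and its absolute value has mean at most $C$. Readable transitions end in $J_0$, where $V$ is bounded. By \eqref{var} the conditional variance is at most $C/(nh(y)\rho(y))=Ch(y)^{2s}$.

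The conditional mean is
\[
\int K_{h(y)}\big(\pm(u-y)\big)\,\lambda(u)\,\frac{W_\lambda(u)}{W_{\widetilde\lambda}(u)}\,du.
\]
The exponent in \eqref{W} is bounded and does not depend on the choice of primitive. By the Cauchy--Schwarz inequality on $B(u)$,
\[
\Big|\frac{W_\lambda(u)}{W_{\widetilde\lambda}(u)}-1\Big|\lesssim\mathcal E(u)+\mathcal E(F(u))+\rho(u)^{-1/2}\|\mathcal E\|_{L^2}.
\]
Let $\mathcal M$ be the Hardy--Littlewood maximal function of $(\mathcal E+\mathcal E\circ F)\one_\D$, so that $\|\mathcal M\|_{L^2}\lesssim\|\mathcal E\|_{L^2}$. The conditional bias is at most a constant times $h(y)^s+\mathcal M(y)+\rho(y)^{-1/2}\|\mathcal E\|_{L^2}$. Integrating in $y$, we find
\[
\E\|\widehat\lambda-\lambda\|^2_{L^2(\D)}\lesssim\frac1n+\int_\D(n\rho(y))^{-2s/(2s+1)}dy+\log n\ \E\|\mathcal E\|_{L^2}^2.
\]
The function $\rho^{-2s/(2s+1)}$ is integrable, and $\frac{2s+2}{2s+3}>\frac{2s}{2s+1}$. By Lemma \ref{pilot} the right side is $O(n^{-2s/(2s+1)})$.
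\end{proof}

\subsection{Proof of Theorem \ref{th1}: lower bounds}

We use Assouad's method \cite[Chapter 2]{Tsy} in an averaged form. For $\omega\in\{0,1\}^m$, let $\omega^j$ be $\omega$ with its $j$th coordinate changed. Suppose that $\lambda_\omega\in\F$ and that $\|\lambda_\omega-\lambda_{\omega^j}\|^2_{L^2(\D_j)}\ge\delta^2$, where $\D_1,\dots,\D_m\subset\D$ are disjoint. For any estimator, the risks on $\D_j$ under $\omega$ and $\omega^j$ add up to at least $\delta^2(1-TV_{\omega,j})/2$, where $TV_{\omega,j}$ is the total variation distance between the two laws of the data. Summing over $\omega$ and $j$ gives
\begin{equation}\label{ass}
R_n\ge\tfrac14m\delta^2\,(1-\overline{TV}),\qquad \overline{TV}\le(\overline{\KL}/2)^{1/2}.
\end{equation}
Bars denote averages over $(\omega,j)$, $\KL$ is the Kullback--Leibler divergence, and the second bound follows from the inequalities of Pinsker and Jensen.

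For counting processes with intensities $\mu_1,\mu_2$ such that $|\log(\mu_2/\mu_1)|\le1$, the likelihood formula gives
\begin{equation}\label{kl}
\KL=\E_1\int\Big(\mu_2-\mu_1-\mu_1\log\frac{\mu_2}{\mu_1}\Big)dt\le\E_1\int\mu_1\log^2\frac{\mu_2}{\mu_1}\,dt.
\end{equation}

Fix a smooth $\psi$ with compact support in $(0,1)$ and $\psi(1/2)=1$, and a small constant $\epsilon>0$. The \emph{bump} on an interval $[x,x+g]$ is the function $\epsilon g^{s+1}\psi((\cdot-x)/g)$. A sum of bumps on non-overlapping intervals of bounded length has $\Hs^{s+1}$ norm at most $C\epsilon$.

\begin{proof}[The lower bound in (a) and (b)]
Divide a fixed subinterval of $\D$ into $m$ cells of length $h$, with bumps $b_1,\dots,b_m$, and let
\begin{equation}\label{cube}
\lambda_\omega=\lambda_0+\sum_j\omega_jb_j'.
\end{equation}
These rates belong to $\F$ for small $\epsilon$, and we can take $\delta^2\asymp\epsilon^2h^{2s+1}$. For the whole path, \eqref{kl} gives $\sum_j\KL_{\omega,j}\lesssim\epsilon^2h^{2s}n$, because the cells are disjoint. So $\overline{\KL}\lesssim\epsilon^2nh^{2s+1}$. With $h\asymp n^{-1/(2s+1)}$ and $\epsilon$ small, \eqref{ass} gives $R_n\gtrsim h^{2s}$.
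\end{proof}

\begin{proof}[The lower bound in (c)]
Let $d=\ell$ on a compact interval $Q\subset\D$ with $0<|Q|<\min(\ell,\Delta)$. Then $F(Q)$ lies strictly below $Q$. We use the family \eqref{cube} on the middle third $Q_0$ of $Q$. We shall reveal everything about the jumps except the positions of those that start in $Q$. What remains is an interval censoring problem, and the logarithm arises from short censoring intervals, as it does in \cite{GW}.

\emph{Step 1: a larger experiment.} By \eqref{mix} there is an integer $n_1\asymp n$ such that $\PP(T_{n_1}\le n\Delta)\le1/8$ for all $\lambda\in\F$. Call $i$ \emph{hidden} if $i<n_1$ and $U_i\in Q$. Let $\mathcal O$ record the set of hidden indices, the integers $\lceil T_i/\Delta\rceil$ for hidden $i$, and the values $U_i$ for all other $i\le n_1$. Then $\mathcal O$ determines $d(U_i)$ and, by \eqref{path}, $\lceil T_i/\Delta\rceil$ for every $i\le n_1$. So it determines the snapshots on the event $\{T_{n_1}>n\Delta\}$. Total variation distances for the snapshots thus exceed those for $\mathcal O$ by at most $1/4$. It suffices to make $\overline{\KL}$ small for $\mathcal O$.

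Put $w=\lambda e^{\Lambda\circ F-\Lambda}$. By \eqref{chain}, the density of $(U_1,\dots,U_{n_1})$ is
\[
e^{\Lambda(Z_0)-\Lambda(Z_{n_1})}\prod_{i\le n_1}w(U_i)\one_{\{U_i>Z_{i-1}\}}.
\]
The constraint between two consecutive hidden positions always holds. Hence, given $\mathcal O$, the hidden $U_i$ are independent, with densities proportional to $w$ on intervals $[A_i^-,A_i^+]$. These intervals are cut out of $Q$ by the value of $\lceil T_i/\Delta\rceil$ and by the constraints $Z_{i-1}<U_i<F^{-1}(U_{i+1})$.

\emph{Step 2: the divergence.} Let $\lambda=\lambda_\omega$ and $\lambda^*=\lambda_{\omega^j}=\lambda+\Psi'$, where $\Psi=\pm b_j$. Let $w^*$ correspond to $\lambda^*$, and take expectations under $\lambda$. By Step 1, the likelihood ratio of $\mathcal O$ is
\[
e^{\Psi(Z_0)-\Psi(Z_{n_1})}\prod_{i\le n_1}(1+\zeta_{ij}),\qquad
\zeta_{ij}=\E\Big[\frac{w^*}w(U_i)-1\,\Big|\,\mathcal O\Big].
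\]
Since $\Psi$ and $\Psi\circ F$ have disjoint supports,
\begin{equation}\label{split}
\frac{w^*}w-1=\Big(\frac{\lambda^*}\lambda e^{-\Psi}-1\Big)+\big(e^{\Psi\circ F}-1\big).
\end{equation}
By \eqref{chain}, the first term at $U_i$ has mean $e^{-\Psi(Z_{i-1})}-1$ given $U_1,\dots,U_{i-1}$. Therefore
\[
\sum_i\E\zeta_{ij}=\sum_i\E\big[e^{-\Psi(Z_{i-1})}+e^{\Psi(Z_i)}-2\big]\ge\E\big[\Psi(Z_{n_1})-\Psi(Z_0)\big].
\]
For small $\epsilon$ we have $|\zeta_{ij}|\le1/2$, so $-\log(1+\zeta_{ij})\le-\zeta_{ij}+\zeta_{ij}^2$. The boundary terms cancel, and
\begin{equation}\label{klz}
\KL_{\omega,j}\le\sum_i\E\zeta_{ij}^2.
\end{equation}

\emph{Step 3: summing over the cells.} By \eqref{split}, we always have $\sum_j|\zeta_{ij}|\lesssim\epsilon h^s$. If $U_i\notin Q$, we have $\sum_j|\zeta_{ij}|\lesssim\epsilon h^{s+1}$. On $Q$,
\[
w^*-w=e^{\Lambda\circ F}\big(e^{-\Lambda}-e^{-\Lambda-\Psi}\big)'.
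\]
For hidden $i$, with $l_i=A_i^+-A_i^-$, integration by parts therefore gives
\[
|\zeta_{ij}|\lesssim\frac1{l_i}\Big(|b_j(A_i^-)|+|b_j(A_i^+)|+\int_{A_i^-}^{A_i^+}|b_j|\Big).
\]
Let $\Omega_i$ be the event that $i$ is hidden and that $A_i^-$ or $A_i^+$ lies in $Q_0$. Together these bounds give, for $i<n_1$,
\begin{equation}\label{zz}
\sum_j\zeta_{ij}^2\lesssim\epsilon^2h^{2s+2}\Big(1+\frac{\one_{\Omega_i}}{(h\vee l_i)^2}\Big).
\end{equation}

\emph{Step 4: short intervals are rare.} We claim that $\PP(\Omega_i,\ l_i\le t)\lesssim t^2$ for $1<i<n_1$. We may assume that $t<|Q|/3$. On this event neither of $A_i^\pm$ is an endpoint of $Q$, and at most one of them comes from the time grid. So one of the following holds:
\begin{itemize}
\item $T_i-T_{i-1}\le t$ and $T_{i+1}-T_i\le t$, with $U_i\in Q$ and $U_{i+1}\in F(Q)$;
\item $\dist(T_i,\Delta\Z)\le t$ and $T_{i+1}-T_i\le t$, with $U_i\in Q$ and $U_{i+1}\in F(Q)$;
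\item $\dist(T_{i-1},\Delta\Z)\le t$ and $T_i-T_{i-1}\le t$, with $U_{i-1}\in F^{-1}(Q)$ and $U_i\in Q$.
\end{itemize}
In each case, by \eqref{path}, two consecutive positions must each fall in a set of measure $O(t)$ determined by the earlier positions. These sets lie in a fixed compact set, on which the density \eqref{chain} is bounded. This proves the claim.

It follows that $\E[\one_{\Omega_i}(h\vee l_i)^{-2}]\lesssim1+|\log h|$. We insert \eqref{zz} in \eqref{klz}, use the first bound of Step 3 for $i=1$ and $i=n_1$, and divide by $m\asymp1/h$. This gives
\[
\overline{\KL}\lesssim\epsilon^2\big(h^{2s+1}+nh^{2s+3}(1+|\log h|)\big).
\]
With $h\asymp(n\log n)^{-1/(2s+3)}$ and $\epsilon$ small, \eqref{ass} gives $R_n\gtrsim h^{2s}$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Here $d\equiv\ell$. All constants are uniform for $\Delta$ in a compact subset of $(0,\infty)$.

\begin{proof}[The upper bound]
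For each $k$ choose a design point $x_k$ of index $k$, and let $\xi_k=\one_{\{Y_k\ge x_k\}}-S(x_k)$. The Markov property and \eqref{mix} give $|\E\xi_j\xi_k|\lesssim\gamma^{|k-j|\Delta}$. So for deterministic weights $a_k$,
\begin{equation}\label{l2}
\E\Big(\sum_ka_k\xi_k\Big)^2\lesssim\sum_ka_k^2.
\end{equation}

Let $y\in[z_i,z_{i+1})$ and $L_i=z_{i+r}-z_i+2h$, so that $h\le L_i\le C$. Each set of nodes used at $y$ is $h$-separated and lies, together with $y$, in an interval of length $L_i$.

Let $\Pi$ be the polynomial that interpolates $S$ itself at such a set. By Rolle's theorem each $(S-\Pi)^{(j)}$, $0\le j\le r$, vanishes somewhere in the interval. As $\Pi^{(r)}$ is constant, $|(S-\Pi)^{(r)}|\lesssim L_i^{s+1-r}$ there. Integrating gives $|(S-\Pi)^{(j)}|\lesssim L_i^{s+1-j}$.

For $j\in\{0,1\}$, the $j$th derivatives of the Lagrange basis polynomials are at most $CL_i^{r-j}h^{-r}$ at $y$. Apply \eqref{l2} to each of the $r+1$ groups of $n_h$ neighbours. The random part of $\overline S^{(j)}(y)$ has second moment at most
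\[
C\,\frac{L_i^{2(r-j)}h^{-2r}}{nh}=CL_i^{2(r-j)}h^{2(s+1-r)}\le CL_i^{2(s+1-j)}.
\]
Thus $\overline S(y)$ and $\overline S\,'(y)$ have mean squared errors $O(L_i^{2s})$. By \eqref{rice} and \eqref{est2},
\[
\E\|\overline\lambda-\lambda\|^2_{L^2(\D)}\lesssim\sum_iL_i^{2s+1}\lesssim\sum_i(z_{i+1}-z_i)^{2s+1},
\]
where the sums run over the $O(1/h)$ points $z_i$ in a fixed bounded interval. Now $z_{i+1}-z_i$ is at most $3h$ plus the length of the gap of $\mathcal X$ that ends at $z_{i+1}$. These gaps are distinct and $\mathcal X$ is $\ell$-periodic. So the last sum is $O(h^{2s}+\Gamma_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{alias}]
Under $\lambda$, the process $N$ is a birth process with rate $\lambda(y_0+t-j\ell)$ in state $j$ at time $t$. After the time change $t\mapsto t+b(y_0+t)$, this rate becomes
\[
\big(1+b'(y_0+t)\big)\,\lambda\big(y_0+t+b(y_0+t)-j\ell\big)=\lambda^b(y_0+t-j\ell),
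\]
by the periodicity of $b$. The last claim follows from $Y_k=y_0+k\Delta-\ell N(k\Delta)$.
\end{proof}

\begin{proof}[The lower bound]
Let $b$ be a sum of bumps on non-overlapping arcs of $\R/\ell\Z$, with $b(y_0)=0$. By Assumption \ref{a2}, the function
\[
\log\frac{\lambda_0^b}{\lambda_0}(y)=\log(1+b'(y))+b(y)\int_0^1(\log\lambda_0)'(y+tb(y))\,dt
\]
has norm at most $C\epsilon$ in $\Hs^s(\R)$. So $\lambda_0^b\in\F$ for small $\epsilon$.

Identify the circle with a subinterval of $\D$ of length $\ell$. At least one half of each arc remains uncut. The difference $\lambda_0^b-\lambda_0$ is the derivative of $\Lambda_0(y+b(y))-\Lambda_0(y)$, where $\Lambda_0'=\lambda_0$. On an arc of length $g$ that carries a bump, this primitive vanishes at the ends and is at least $c\epsilon g^{s+1}$ at the midpoint. By the Cauchy--Schwarz inequality, on the uncut half
\begin{equation}\label{sep}
\int(\lambda_0^b-\lambda_0)^2\gtrsim\epsilon^2g^{2s+1}.
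\end{equation}

First put a bump on each arc between consecutive design points. By Proposition \ref{alias}, the data have the same law under $\lambda_0$ and $\lambda_0^b$. Hence
\[
R_n\ge\tfrac14\|\lambda_0^b-\lambda_0\|^2_{L^2(\D)}\gtrsim\Gamma_n.
\]

Next divide the circle, starting from $y_0$, into $m$ arcs of length $h\asymp n^{-1/(2s+3)}$, with bumps $b_j$. Let $b_\omega=\sum\omega_jb_j$ and $\lambda_\omega=\lambda_0^{b_\omega}$. By \eqref{sep} we can take $\delta^2\asymp\epsilon^2h^{2s+1}$ in \eqref{ass}.

Let $\sigma_\omega$ be the piecewise linear function with $\sigma_\omega(k\Delta)=k\Delta+b_\omega(y_0+k\Delta)$. Its slope is at least $1/2$ for small $\epsilon$. By Proposition \ref{alias}, the counts $N(k\Delta)$ under $\lambda_\omega$ have the law of the values at the times $k\Delta$ of $N\circ\sigma_\omega$ under $\lambda_0$. The latter is a birth process with rate
\[
\sigma_\omega'(t)\,\lambda_0\big(y_0+\sigma_\omega(t)-i\ell\big)
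\]
in state $i$. Replacing $\omega$ by $\omega^j$ changes the logarithm of this rate by at most $C\epsilon h^{s+1}$. On a given sampling interval, it changes the rate for at most two values of $j$. Sampling can only reduce the divergence, so \eqref{kl} and \eqref{mix} give
\[
\sum_j\KL_{\omega,j}\lesssim\epsilon^2h^{2s+2}\,\E_{\lambda_0}N(\sigma_\omega(n\Delta))\lesssim\epsilon^2nh^{2s+2}.
\]
Thus $\overline{\KL}\lesssim\epsilon^2$, and \eqref{ass} gives $R_n\gtrsim n^{-2s/(2s+3)}$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th2}]
It remains to evaluate $\Gamma_n$. We use the classical description of the gaps behind the three gap theorem (see \cite{MS}), and give the short argument. Let $a/q$ be the convergent concerned and $\eta=|q\alpha-a|$. Then $1/(q+q')\le\eta\le1/q'$ \cite{Khi}. Rescale the circle to length $1$. After a rotation, and a reflection if necessary, the design points are $ka/q+k\eta/q$ for $0\le k\le n$, with $k\eta<1$.

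Each residue class of $k$ modulo $q$ gives a progression of step $\eta$ inside its own arc $[i/q,(i+1)/q)$. This progression begins at most $\eta$ after $i/q$ and ends at most $\eta$ before $i/q+n\eta/q$. So the $q$ gaps between progressions have lengths between $(1-n\eta)/q$ and $(1-n\eta)/q+2\eta$.

Put $g_*=(1-n/q')/q$. Since $0\le n(1/q'-\eta)/q\le1/q'$, these lengths lie in $[g_*,g_*+3/n]$. All other gaps have length $\eta\le1/n$. Therefore
\[
qg_*^{2s+1}\lesssim\Gamma_n\lesssim qg_*^{2s+1}+n^{-2s},
\]
which gives the second form of the risk.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For rational $\alpha$, the arithmetic term is a positive constant for large $n$. For irrational $\alpha$ it is at most $q^{-2s}$, and $q\to\infty$ with $n$. If $q'\ge2q$, it is of order $q^{-2s}$ at $n=\lfloor q'/2\rfloor$. These two bounds give the criterion $q'=O(q^{2s+3})$. With the identity $\mu-1=\limsup\log q'/\log q$, they also give the lower limit. Taking $n=q$ gives the upper limit. Finally, $\mu=2$ for almost every $\alpha$ \cite{Khi}.
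\end{proof}

\end{document}
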